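\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Localization in Seeded PageRank by Counting Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gleich, Kloster and Nassar bounded the number of non-zeros that the Gauss-Southwell method needs to approximate a seeded PageRank vector to 1-norm accuracy $\eps$ on a graph with a rank-skewed degree sequence. We give a short proof based on the pigeonhole principle. It also lowers the exponent of $1/\eps$ from $\delta/(1-\alpha)$ to $\log(1+\delta)/\log(1/\alpha)$, where $\delta$ is the minimum degree and $1-\alpha$ is the reset probability. The original statement needs a correction, because hypercubes violate it. We prove it exactly as printed unless both $\alpha^3<\eps\le\alpha^2$ and a certain degree sum $D$ exceeds its constant $C_p$. In that case, which contains the counterexamples, we prove it with $D$ in place of $C_p$, a change by a factor of at most $1+\delta$.
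\end{abstract}

\section{Introduction}

Fix a node $s$ of a graph, called the seed. A walker takes a uniformly random outgoing edge with probability $\alpha\in(0,1)$, and otherwise jumps back to $s$. The stationary distribution $\vx$ of this walk is the \emph{seeded PageRank vector}~\cite{page}. Throughout, the graph has $n$ nodes and may be directed. Degree means out-degree, and every degree is at least $1$. If $\mP$ is the column-stochastic matrix of the uniform random walk and $\ve_s$ is the indicator vector of the seed, then
\[
(\mI-\alpha\mP)\vx=(1-\alpha)\ve_s .
\]

Although $\vx$ is usually dense, most of its mass may sit on a few nodes. Gleich, Kloster and Nassar~\cite{gkn} explained this \emph{localization} for graphs whose sorted degrees fall from a maximum $d$ to a minimum $\delta$ at a polynomial rate $p$ (Definition~\ref{def:skew}). Their main theorem asserts that the Gauss-Southwell method reaches 1-norm error below $\eps$ with at most
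\begin{equation}\label{eq:gkn}
\min\Big\{\,n,\ 1+d+\frac{C_p}{\delta}\Big(\frac{\alpha^2}{\eps}\Big)^{\delta/(1-\alpha)}\Big\}
\end{equation}
non-zeros, where $C_p$ depends only on $d$ and $p$.

The proof given here rests on one observation: \emph{if the residual has at most $z$ non-zeros, then $z$ greedy steps multiply the error by at most $\alpha$}, just as one step of the power method would. Call such a block of steps a \emph{sweep}. A sweep multiplies the bound on the number of non-zeros in the residual by $1+\delta$. Comparing the two geometric progressions gives the exponent $\log(1+\delta)/\log(1/\alpha)$. The exponent in~\eqref{eq:gkn} results from applying $1+u\le e^u$ to the numerator and the denominator.

\subsection{Differences from the paper of Gleich, Kloster and Nassar}

The proof in~\cite{gkn} follows a recurrence whose contraction factor changes at every step. It unrolls the recurrence into a product, bounds the product through a harmonic-type sum, estimates that sum by an integral, and solves for the number of steps. Sweeps have a constant contraction factor, so that whole analysis is replaced by Lemma~\ref{lem:sweep}. We keep the standard residual identities and the idea from~\cite{gkn} of bounding the residual's support by a sum of degrees. Both are proved below, and no outside result is used.

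The statement also differs. Section~5.2 of~\cite{gkn} bounds the support after $t$ steps by the sum of the $d+t$ largest degrees, but then estimates only the $t$ largest. At $t=0$ the missing estimate reads $D\le C_p$, where $D$ is the sum of the $d$ largest degrees. This inequality can fail, and so can~\eqref{eq:gkn}. The printed theorem therefore cannot be proved in every case.

\subsection{Summary of results}

First, hypercubes violate~\eqref{eq:gkn} for every $p>1/2$, for suitable $\alpha$ and $\eps$ (Proposition~\ref{prop:cube}).

Second, for every rank-skewed graph we prove~\eqref{eq:gkn} with $\max\{C_p,D\}$ in place of $C_p$, together with a bound that has the smaller exponent (Theorem~\ref{thm:main}). This gives~\eqref{eq:gkn} unchanged when $D\le C_p$, which is the case that the original argument covers. The proof occupies Sections~\ref{sec:derive} and~\ref{sec:degrees}.

Third, the smaller exponent leaves enough room to recover~\eqref{eq:gkn} unchanged even when $D>C_p$, provided that $\eps\notin(\alpha^3,\alpha^2]$. The undirected refinement in~\cite{gkn} follows by the same method, with a similar correction (Theorem~\ref{thm:undirected}).

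\section{Related work}

The closest work is~\cite{gkn}, its conference version~\cite{nkg}, and the study of the matrix exponential from which their method comes~\cite{gk}. The residual identities are common to the push algorithms for PageRank~\cite{acl,berkhin}. Step-by-step 1-norm estimates for Gauss-Southwell on more general systems are given by Frommer and Szyld~\cite{fs}.

Analysis by passes is well known when the order of relaxation is prescribed. Hong, Huynh and Mathieu~\cite[Theorems 1 and 2]{hhm} observe that a residual entry cannot fall until its node is relaxed, and deduce that a pass over all nodes gains a factor $\alpha$. For their greedy-type rule they use a per-step estimate instead. Wu et al.~\cite{wu} and Chen et al.~\cite{chen} analyze queue-based push in epochs. Gauss-Southwell need not make a pass, since it may revisit some nodes and ignore others. Lemma~\ref{lem:sweep} shows that it gains the same factor anyway. Its proof combines the observation in~\cite{hhm} with the rank-by-rank comparison familiar from greedy algorithms on matroids~\cite{edmonds}. We know of no earlier use of it for localization.

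An exponent of the form obtained here appears in Weare and Webber~\cite[Lemma 3.2]{ww}. By counting paths, they show that if all degrees are at most $q$, with $q\ge2$, then the entries of $\vx$ from the $i$th largest onward sum to at most $\alpha^{-1}i^{-\log_q(1/\alpha)}$. That result involves the maximum degree, and it concerns $\vx$ itself rather than the Gauss-Southwell iterates.

\section{The class of skewed degree sequences}\label{sec:class}

\begin{definition}[\cite{gkn}]\label{def:skew}
Let $d=d(1)\ge\dots\ge d(n)=\delta$ be the degrees of a graph, and let $p>0$. The sequence is \emph{$(d,\delta,p)$--rank-skewed} if $d(m)\le\max\{dm^{-p},\delta\}$ for all $m$.
\end{definition}

The constant in~\eqref{eq:gkn} is
\[
C_p=d\Big(1+\int_1^{d^{1/p}}t^{-p}\,\mathrm{d}t\Big)=
\begin{cases}
d(1+\log d), & p=1,\\[2pt]
d\big(1+\frac{1}{1-p}(d^{1/p-1}-1)\big), & p\ne1.
\end{cases}
\]
It is designed to bound the decaying part of the sequence:
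\begin{equation}\label{eq:Cp}
\text{if } d(m)\le dm^{-p}\text{ for all } m\le M,\quad\text{then}\quad d(1)+\dots+d(M)\le C_p .
\end{equation}
Indeed, $1\le dM^{-p}$ gives $M\le d^{1/p}$, and $m^{-p}\le\int_{m-1}^m t^{-p}\,\mathrm{d}t$ for $m\ge2$.

We also write
\[
D=d(1)+\dots+d(d),\qquad C_*=\max\{C_p,D\}.
\]
Often $C_*=C_p$. This holds if $\delta\le d^{1-p}$, by~\eqref{eq:Cp} with $M=d$, and hence for any fixed $\delta$ and $p<1$ once $d$ is large. It also holds if $p\le1/2$: the integrand is at least $1/d$, so $C_p\ge d^{1/p}\ge d^2\ge D$.

\section{A negative result for the printed constant}

This section shows why a correction is needed. The proof of the upper bound does not depend on it.

\begin{proposition}\label{prop:cube}
Fix $p>1/2$. On the $d$-dimensional hypercube, let $\alpha=1/d$ and $\eps=\alpha^2(1-1/d)(1-3/d)$. For all large $d$, every vector at 1-norm distance less than $\eps$ from $\vx$ has more non-zeros than~\eqref{eq:gkn} allows.
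\end{proposition}

\begin{proof}
The hypercube is regular, so it is $(d,d,p)$--rank-skewed. Entrywise, $\vx\ge(1-\alpha)(\mI+\alpha\mP+\alpha^2\mP^2)\ve_s$. Hence each of the $1+d+\binom d2$ nodes within distance two of $s$ has value at least $2(1-\alpha)\alpha^2/d^2$. A vector with at most $1+2d$ non-zeros misses at least $d(d-3)/2$ of these nodes, so its error is at least $\eps$. On the other hand, $(\alpha^2/\eps)^{d/(1-\alpha)}\to e^4$ and $C_p/d=o(d)$, so~\eqref{eq:gkn} is only $d+o(d)$.
\end{proof}

For example, with $p=1$ and $d=1000$, the bound~\eqref{eq:gkn} is below $1440$, while at least $2002$ non-zeros are needed.

\section{Localization in seeded PageRank}

\begin{theorem}\label{thm:main}
Let a graph have a $(d,\delta,p)$--rank-skewed degree sequence, and let $\eps>0$. Run Gauss-Southwell on $(\mI-\alpha\mP)\vx=(1-\alpha)\ve_s$ from $\vx^{(0)}=(1-\alpha)(\mI+\alpha\mP)\ve_s$, breaking ties arbitrarily. Some iterate has 1-norm error less than $\eps$, and the number $N$ of non-zeros in the first such iterate satisfies
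\begin{align}
N&\le\min\Big\{\,n,\ 1+d+\frac{C_*}{\delta}\Big(\frac{\alpha^2}{\eps}\Big)^{\delta/(1-\alpha)}\Big\},\label{eq:main}\\
N&\le1+d+2C_*\Big(\frac{\alpha^2}{\eps}\Big)^{\log(1+\delta)/\log(1/\alpha)}.\label{eq:strong}
\end{align}
If $\eps\notin(\alpha^3,\alpha^2]$, then~\eqref{eq:main} holds with $C_p$ in place of $C_*$, even when $D>C_p$.
\end{theorem}

We always have $d\le C_*\le(1+\delta)C_p$ (see~\eqref{eq:slack} in the appendix), so the correction does not affect localization.

\begin{corollary}
Fix $\alpha$, $\eps$ and $\delta$. On any family of rank-skewed graphs with $C_p=o(n)$, every seeded PageRank vector has an $\eps$-approximation in the 1-norm with $o(n)$ non-zeros.
\end{corollary}

\paragraph{Undirected graphs.}
As in~\cite{gkn}, symmetry saves one neighbor per step.

\begin{theorem}\label{thm:undirected}
Suppose also that the graph is undirected and has no loops, and that $\delta\ge2$. Then~\eqref{eq:main} and~\eqref{eq:strong} hold with $\delta-1$ in place of $\delta$. If $\eps\notin(\alpha^6,\alpha^2]$, then $C_p$ may replace $C_*$ in the first of these bounds.
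\end{theorem}

\subsection{Deriving the bound for one sweep}\label{sec:derive}

\paragraph{The Gauss-Southwell iteration.}
The residual of the iterate $\vx^{(k)}$ is $\vr^{(k)}=(1-\alpha)\ve_s-(\mI-\alpha\mP)\vx^{(k)}$, so $\vr^{(0)}=(1-\alpha)\alpha^2\mP^2\ve_s$. A step \emph{relaxes} a node $v$ whose residual entry $\mu$ has the largest magnitude, by moving $\mu$ into the solution:
\[
\vx^{(k+1)}=\vx^{(k)}+\mu\ve_v,\qquad
\vr^{(k+1)}=\vr^{(k)}-\mu\ve_v+\alpha\mu\mP\ve_v .
\]
Thus the residual stays nonnegative, only its entry at $v$ can decrease, and its sum falls by $(1-\alpha)\mu$. Since $\vx-\vx^{(k)}=\sum_{i\ge0}(\alpha\mP)^i\vr^{(k)}$, the error is
\[
E_k:=\|\vx-\vx^{(k)}\|_1=\frac{\|\vr^{(k)}\|_1}{1-\alpha}.
\]
So $E_0=\alpha^2$, and each step lowers the error by exactly the amount it moves.

\begin{lemma}\label{lem:sweep}
If $\vr^{(k)}$ has at most $z$ non-zeros and $0\le j\le z$, then $E_{k+j}\le\big(1-(1-\alpha)\frac jz\big)E_k$. In particular, $E_{k+z}\le\alpha E_k$.
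\end{lemma}

\begin{proof}
List the non-zero entries of $\vr^{(k)}$ as $a_1\ge\dots\ge a_z$, padding with zeros if necessary. The $i$th of the next $z$ steps moves at least $a_i$. Indeed, if $a_i>0$, the preceding $i-1$ steps cannot have relaxed all $i$ nodes that held $a_1,\dots,a_i$, so one of them still holds at least $a_i$. Therefore
\[
E_k-E_{k+j}\ \ge\ a_1+\dots+a_j\ \ge\ \tfrac jz\,\|\vr^{(k)}\|_1\ =\ \tfrac jz\,(1-\alpha)E_k.\qedhere
\]
\end{proof}

\subsection{Using the degree sequence}\label{sec:degrees}

Let $h$ be the number of degrees greater than $\delta$, and let the integer $C$ be the sum of the $\max\{d,h\}$ largest degrees. If $h\le d$ then $C=D$, and otherwise $C\le C_p$ by~\eqref{eq:Cp}. Hence $\delta\le C\le C_*$.

Let $U_k$ consist of the out-neighbors of $s$ and the nodes relaxed in the first $k$ steps. Every non-zero of $\vr^{(k)}$ lies at an out-neighbor of a node of $U_k$. Now $|U_k|\le d+k$, and every degree not counted in $C$ equals $\delta$. So the number of non-zeros in $\vr^{(k)}$ is at most
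\[
z_k:=C+\delta k .
\]

\paragraph{Counting sweeps.}
Cut the run into consecutive sweeps, where a sweep that starts at time $k$ lasts $z_k$ steps. A fraction $f$ of a sweep multiplies $z_k$ by exactly $1+\delta f$. By Lemma~\ref{lem:sweep}, it multiplies the error by at most $1-(1-\alpha)f$. So if the first $k$ steps make up $L$ full sweeps and a fraction $f\in[0,1)$ of the next, then
\begin{equation}\label{eq:sweeps}
E_k\le\alpha^{2}\,\alpha^{L}\big(1-(1-\alpha)f\big),\qquad z_k=C(1+\delta)^L(1+\delta f).
\end{equation}
In particular $E_k\to0$.

If $\eps>\alpha^2$, then $\vx^{(0)}$ is accurate enough and $N\le1+d$. Otherwise let $k$ be the last time with $E_k\ge\eps$. Each step adds at most one non-zero to the solution, and $C\ge\delta$, so
\[
N\le1+d+(k+1)\le1+d+z_k/\delta .
\]
Applying $1+u\le e^u$ in~\eqref{eq:sweeps} gives $\eps\le\alpha^2e^{-(1-\alpha)(L+f)}$, and then
\begin{equation}\label{eq:compare}
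z_k/C\ \le\ e^{\delta(L+f)}\ \le\ (\alpha^2/\eps)^{\delta/(1-\alpha)} .
\end{equation}
Since $N\le n$ trivially, this proves~\eqref{eq:main}. For~\eqref{eq:strong}, read off from~\eqref{eq:sweeps} that $z_k/\delta\le2C(1+\delta)^L$ and $L\le\log(\alpha^2/\eps)/\log(1/\alpha)$.\qed

\medskip
The last sentence of Theorem~\ref{thm:main} matters only when $D>C_p$. It is an arithmetic consequence of~\eqref{eq:sweeps}, checked in Appendix~\ref{app}.

\subsection{The undirected case}

It suffices to show that $\vr^{(k)}$ has at most $C+(\delta-1)k$ non-zeros, because the count of sweeps then applies with $\delta-1$ for $\delta$. The case $k=0$ is proved above. For $k\ge1$, we count the set $W$ formed by $U_k$ and all neighbors of its nodes.

Count $s$ first. Each neighbor $u$ of $s$ contributes at most $\deg u$ further nodes, namely itself and its neighbors other than $s$. Take the other $j\le k$ members of $U_k$ in order of first relaxation. Each such node $v$ had positive residual when first relaxed, so it is adjacent to an earlier member of $U_k$. Both of these nodes are already counted, so $v$ contributes at most $\deg v-1$. Since $|U_k|\le d+j$,
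\[
|W|\le1+\sum_{u\in U_k}\deg u-j\le1+C+(\delta-1)j .
\]
The residual is supported in $W$ and vanishes at the node relaxed last, which lies in $W$. This proves the claim. The last sentence of Theorem~\ref{thm:undirected} is checked in Appendix~\ref{app}.\qed

\section{Discussion and future work}

The proof accounts for localization by two rates: in each sweep the error contracts by $\alpha$, while the bound on the support grows by $1+\delta$. It uses only that $\mP$ is column-stochastic with the stated numbers of non-zeros per column. Theorem~\ref{thm:main} therefore holds for weighted walks as well.

We have not tried to optimize the base $1+\delta$ in~\eqref{eq:strong}. Nor have we determined exactly which parameters with $D>C_p$ and $\alpha^3<\eps\le\alpha^2$ admit a counterexample to~\eqref{eq:gkn}. Proposition~\ref{prop:cube} uses a large minimum degree.

\begin{thebibliography}{99}

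\bibitem{acl} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.

\bibitem{berkhin} P.~Berkhin. Bookmark-coloring algorithm for personalized PageRank computing. \emph{Internet Mathematics}, 3(1):41--62, 2006.

\bibitem{chen} Z.~Chen, X.~Guo, B.~Zhou, D.~Yang, and S.~Skiena. Accelerating personalized PageRank vector computation. In \emph{KDD}, 2023. arXiv:2306.02102.

\bibitem{edmonds} J.~Edmonds. Matroids and the greedy algorithm. \emph{Mathematical Programming}, 1:127--136, 1971.

\bibitem{fs} A.~Frommer and D.~B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757.

\bibitem{gk} D.~F. Gleich and K.~Kloster. Sublinear column-wise actions of the matrix exponential on social networks. \emph{Internet Mathematics}, 11(4--5):352--384, 2015.

\bibitem{gkn} D.~F. Gleich, K.~Kloster, and H.~Nassar. Localization in seeded PageRank. arXiv:1509.00016.

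\bibitem{hhm} D.~Hong, T.~D. Huynh, and F.~Mathieu. D-Iteration: diffusion approach for solving PageRank. arXiv:1501.06350.

\bibitem{nkg} H.~Nassar, K.~Kloster, and D.~F. Gleich. Strong localization in personalized PageRank vectors. In \emph{Algorithms and Models for the Web Graph}, pages 190--202. Springer, 2015.

\bibitem{page} L.~Page, S.~Brin, R.~Motwani, and T.~Winograd. The PageRank citation ranking: Bringing order to the web. Technical Report 1999-66, Stanford University, 1999.

\bibitem{ww} J.~Weare and R.~J. Webber. Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver. arXiv:2309.17270.

\bibitem{wu} H.~Wu, J.~Gan, Z.~Wei, and R.~Zhang. Unifying the global and local approaches: An efficient power iteration with forward push. In \emph{SIGMOD}, 2021. arXiv:2101.03652.

\end{thebibliography}

\appendix
\section{Recovering the printed constant when $D>C_p$}\label{app}

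By~\eqref{eq:Cp}, the $\max\{h,1\}$ largest degrees sum to at most $C_p$. The sum $C$ has at most $d-1$ further terms, each equal to $\delta$. Since $d\le C_p$,
\begin{equation}\label{eq:slack}
D\le C\le(1+\delta)C_p-\delta .
\end{equation}
The case $\eps>\alpha^2$ was settled in Section~\ref{sec:degrees}. Below, $k$ is the last time with $E_k\ge\eps$, and $L$ and $f$ are as in~\eqref{eq:sweeps}.

\paragraph{Theorem~\ref{thm:main} for $\eps\le\alpha^3$.}
Put $b=1+\delta$, $G=b^L(1+\delta f)$ and $R=(\alpha^2/\eps)^{\delta/(1-\alpha)}$. We must show that $\delta(k+1)\le C_pR$. By~\eqref{eq:sweeps} and~\eqref{eq:compare},
\[
\delta k\le C(G-1)\qquad\text{and}\qquad e^{\delta(L+f)}\le R .
\]
Because $\eps\le\alpha^3$ gives $R\ge e^\delta$, both inequalities survive if we replace a pair $(L,f)=(0,f)$ by $(1,0)$. So assume $L\ge1$, and hence $G\ge2$. By~\eqref{eq:slack},
\[
\delta(k+1)\le C_p\,b\,(G-1)=C_p\,b^{L+1}\big(1+\delta f-b^{-L}\big)\le C_p\,b^{L+1}e^{-b^{-L}}e^{\delta f}.
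\]
It remains to check that $b^{L+1}e^{-b^{-L}}\le e^{\delta L}$ for all positive integers $\delta$ and $L$. For $\delta+L\le3$, the three cases are
\[
4e^{-1/2}<e,\qquad 8e^{-1/4}<e^2,\qquad 9e^{-1/3}<e^2 .
\]
For $\delta+L\ge4$ we even have $b^{L+1}\le e^{\delta L}$, that is, $\frac{\log(1+\delta)}{\delta}\big(1+\frac1L\big)\le1$. The left side decreases in both variables, so it is enough to check $\delta+L=4$. There the cases are $16<e^3$, $27<e^4$ and $16<e^3$.\qed

\paragraph{Theorem~\ref{thm:undirected} for $\eps\le\alpha^6$.}
Put $\gamma=\delta-1\ge1$, and define the sweeps, $G$ and $R$ with $\gamma$ in place of $\delta$. Then $\gamma(k+1)\le CG$ and $e^{\gamma(L+f)}\le R$. Now $R\ge e^{4\gamma}$, so if $L<4$ we may replace $(L,f)$ by $(4,0)$. By~\eqref{eq:slack}, $C\le(\gamma+2)C_p\le3^\gamma C_p$. Also $1+\gamma\le2^\gamma$, and $3\cdot2^L\le e^L$ for $L\ge4$. Hence
\[
\gamma(k+1)\le C_p\,(3\cdot2^L)^\gamma e^{\gamma f}\le C_p\,e^{\gamma(L+f)}\le C_pR,
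\]
as required.\qed

\end{document}
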